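\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PAV}{\mathrm{PAV}}

\begin{document}
\title{The Price of Stages in Multi-Winner Voting: Exclusion Thresholds for Thiele and Welfarist Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Stages in Multi-Winner Voting}
\institute{}
\maketitle

\begin{abstract}
Multi-stage voting reaches a committee of size $k$ through a schedule of shortlists of sizes $k_1>\dots>k_t=k$. Gong et al.\ state that Justified Representation is preserved when every stage uses a Thiele method that satisfies it. This statement is incorrect, and we determine how much of it can be recovered. We measure a rule by the largest fraction of voters who can share an approved candidate and still receive no representative. For every schedule, we construct one election that gives a lower bound for all welfarist rules at once, even if the rule changes between stages. Using Proportional Approval Voting (PAV) in every stage matches this bound within a factor $O(\min\{t,\log(k+1)\})$. In particular, if $t$ is fixed and each shortlist is at least twice as large as the next, the best fraction attainable by welfarist rules is $\Theta(k^{-1/t})$, where the axiom asks for $1/k$. For $k+1\ge 2^{t-1}$, the worst case of $t$-stage PAV over all schedules is exactly the positive root of $k\alpha^t+\alpha=1$, and no fixed sequence of concave Thiele methods satisfying Justified Representation does better.
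\end{abstract}

\section{Introduction}
\label{sec:intro}

Committees are often elected in steps: the candidates are cut to a long list, then to a short list, and finally to $k$ winners. Gong et al.~\cite{gong} model such a procedure as a sequence of multi-winner rules, each applied to the output of the previous one, and ask which axioms pass from the stages to the whole.

For approval ballots, the proportionality axiom in their study is Justified Representation~\cite{jr}. It forbids leaving $n/k$ of the $n$ voters entirely unrepresented when these voters approve a common candidate. Theorem~6 of~\cite{gong} states that this axiom is preserved whenever each stage uses a Thiele method satisfying it. The proof considers the stage that removes a group's last common candidate and concludes that the group is unrepresented in that stage. However, the members may still be represented by different candidates, all of whom are removed later. Indeed, the statement conflicts with an example of Aziz~\cite{aziznote} for reverse sequential PAV, which removes one candidate per stage.

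That example leaves the main design questions open. A real procedure has few stages, each of which removes many candidates, and its designer can choose a different objective for each stage. How large a group can be left out after two or three stages? Can a better choice of objectives prevent this? In this paper, we answer both questions for rules that maximize a symmetric monotone function of the voters' utilities. For each fixed number of stages, the answer is tight up to a constant factor on every schedule.

\subsection{Technique Contributions}

We study the \emph{exclusion threshold}, the supremum of the fractions of voters who approve a common candidate and no winner (Definition~\ref{def:threshold}). To a schedule $\vec k=(k_1,\dots,k_t)$ with $k_t=k$ we associate the number $\tau=\tau(\vec k)\in(0,1)$ that solves
\begin{equation}
\label{eq:tau}
\tau\,(k_1+1)=\prod_{r=2}^{t}\left(1+\frac{k_{r-1}-k_r}{\tau\,(k_r+1)}\right).
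\end{equation}
We first show that $t$-stage PAV has threshold at most $\tau$ (Theorem~\ref{thm:upper}).

Our main result is a lower bound that applies to every choice of welfarist rules (Theorem~\ref{thm:universal}). On every schedule, their threshold is at least
\[
\frac{\tau}{1100\,\min\{t,\;2\log_2(k+1)\}}.
\]
The objectives need not be concave or additive, and they may depend on the stage and on the whole schedule. One election works for all of them, because each shortlist that leaves the intended trajectory has a distribution of utilities that is stochastically dominated. For fixed $t$ and shortlists that at least halve, the optimal welfarist threshold is therefore $\Theta(k^{-1/t})$.

We also obtain two exact results. First, let $k\ge 6$ and use the same Thiele method, satisfying Justified Representation, in all stages. Then the axiom is preserved if and only if $k_1\le k+1$ (Proposition~\ref{prop:plusone} and Theorem~\ref{thm:small}). Second, for $k+1\ge2^{t-1}$, the supremum of the threshold of $t$-stage PAV over all schedules is the positive root of $k\alpha^t+\alpha=1$. This value is optimal among fixed sequences of concave Thiele methods that satisfy Justified Representation (Theorem~\ref{thm:exact}). With $100$ seats, it is $1/101$ for one stage, about $9.5\%$ for two stages, and exactly $20\%$ for three.

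\subsection{Other Related Work}

Aziz et al.~\cite{jr} introduced Justified Representation and proved by an exchange argument that PAV satisfies it. We apply that argument within each stage. Janson~\cite{janson} studies proportionality through thresholds for many election methods, including Thiele's elimination method, which is reverse sequential PAV. Our threshold is his notion for a group that claims one seat.

The closest results concern reverse sequential PAV, that is, the schedule $(m-1,m-2,\dots,k)$ on $m$ candidates. Aziz~\cite{aziznote} showed that it fails Justified Representation in general and satisfies it when $m-k\le2$. Papasotiropoulos~\cite{papa} strengthened the positive result to Extended Justified Representation and proved that the rule has proportionality degree zero. The construction in his Theorem~5 excludes a fraction of order $k^{-1/2}$ using about $k$ stages, and his Theorem~3 bounds the threshold by $(m-k)/m$. We take from these works the basic idea of making a common candidate look redundant through substitutes that are later discarded. The profile in Theorem~\ref{thm:small} is a direct adaptation of that idea. Our other bounds show that two stages already suffice for the order $k^{-1/2}$, that three stages give $k^{-1/3}$, and that no welfarist objective avoids these losses.

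Peters and Skowron~\cite{welfarism} established limits of single-stage welfarist rules for stronger proportionality axioms. Justified Representation is attainable by such rules in one stage, so the obstruction studied here comes from composing them. Comparing utility vectors up to a permutation of the voters goes back to Suppes~\cite{suppes}. Lackner and Maly~\cite{shortlisting} and Elkind et al.~\cite{principled} study the design of shortlisting rules in other models.

\section{Framework for Multi-Stage Approval-Based Voting}
\label{sec:model}

An election $E=(C,V)$ has $m$ candidates and $n$ voters. Voter $v$ approves a set $A_v\subseteq C$ and has utility $u_v(S)=|A_v\cap S|$ for $S\subseteq C$. Ballots do not change between stages. A \emph{schedule} is an integer vector $\vec k=(k_1,\dots,k_t)$ with $k_1>\dots>k_t=k\ge1$. It can be used in any election with $m>k_1$.

\begin{definition}[\textbf{$t$-Stage Rules}~\cite{gong}]
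Let $\mathcal R=(R_1,\dots,R_t)$ be a sequence of multi-winner rules. A committee $S$ wins under $\mathcal R$ and $\vec k$ if there are sets $C=S_0\supset S_1\supset\dots\supset S_t=S$ such that each $S_r$ is a winning set of size $k_r$ for $R_r$ on the pool $S_{r-1}$.
\end{definition}

We describe elections through groups of voters with rational \emph{masses} and random ballots with rational probabilities. Clearing denominators gives a finite election in which each ballot occurs in exactly the stated proportion. Thus probabilities below are only a way of counting voters.

\subsection{Thiele and Welfarist Rules}

\begin{definition}[\textbf{Thiele Methods}]
For a nondecreasing function $\omega$ with $\omega(0)=0$, the $\omega$-Thiele method selects the sets $S$ of the target size that maximize $\sum_v\omega(u_v(S))$. Its weights are $p_j=\omega(j)-\omega(j-1)$. It is concave if $p_1\ge p_2\ge\cdots$.
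\end{definition}

PAV has weights $p_j=1/j$. We write $\PAV^t$ for the rule that uses it in all $t$ stages. The \emph{removal cost} of $e\in S$ is the score of $S$ minus the score of $S\setminus\{e\}$. A voter with utility $u\ge1$ contributes $up_u$ to the sum of all removal costs.

\begin{definition}[\textbf{Welfarist Rules}]
A $t$-stage rule is welfarist if each stage $r$ selects the sets $S$ of the target size that maximize $F_r((u_v(S))_{v\in V})$, where $F_r$ is symmetric and nondecreasing in every coordinate. The function $F_r$ may depend on $r$, $\vec k$, $m$ and $n$. The rule is strictly welfarist if every $F_r$ is strictly increasing in every coordinate.
\end{definition}

\paragraph{Examples of welfarist rules.}
Every sequence of Thiele methods is welfarist, even if the weights are tuned to the schedule. So are rules whose stages use the leximin order or an ordered weighted average of the voters' utilities.

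\subsection{Axioms Related to Representation}

\begin{definition}[\textbf{Justified Representation; Exclusion Threshold}]
\label{def:threshold}
A nonempty group $V^*\subseteq V$ is excluded by $S$ if $\bigcap_{v\in V^*}A_v\ne\varnothing$ and $u_v(S)=0$ for all $v\in V^*$. Justified Representation requires that no winning committee exclude a group of size at least $n/k$. The exclusion threshold $\theta(\mathcal R,\vec k)$ is the supremum of $|V^*|/n$ over all elections and all groups excluded by a committee that wins under $\mathcal R$ and $\vec k$.
\end{definition}

For concave methods, the next fact is due to Aziz et al.~\cite{jr}. We include a proof because we also use it without concavity.

\begin{lemma}
\label{lem:weights}
If a Thiele method satisfies Justified Representation for all committee sizes, then $p_1>0$ and $jp_j\le p_1$ for all $j$.
\end{lemma}
\begin{proof}
Suppose $jp_j>p_1$, and choose $k\ge j$ with $(1-1/k)jp_j>p_1$. Take $k+1$ candidates. Voters of mass $1/k$ approve only $c$, and voters of mass $1-1/k$ approve a uniformly random $j$-subset of the other candidates. Removing $c$ costs $p_1/k$, while any other removal costs $(1-1/k)jp_j/k$. So $c$ is removed and the axiom fails. Hence $jp_j\le p_1$ for all $j$. If $p_1=0$, every committee wins, and the axiom fails again. \qed
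\end{proof}

We next record the size of $\tau$. The left side of~\eqref{eq:tau} increases with $\tau$ and the right side does not. The left side is smaller near $0$ and larger at $1$, so there is a unique solution in $(0,1)$.

\begin{lemma}
\label{lem:tau}
For every schedule, the following hold.
\begin{enumerate}
\item $\tau\le(k+1)^{-1/t}$.
\item If $k_{r-1}\ge2k_r$ for all $r\ge2$, then $\tau\ge\frac13(k+1)^{-1/t}$.
\item Let $\eta=\sqrt{\frac{k_1-k}{(k_1+1)(k+1)}}$. Then $\tau\ge\eta$. If $t=2$, then also $\tau\le2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $r$-th factor in~\eqref{eq:tau} is at most $\frac{k_{r-1}+1}{\tau(k_r+1)}$. If $k_{r-1}\ge2k_r$, it is at least one third of this quantity. Telescoping gives the first two claims.

For the third, put $x_r=(k_{r-1}-k_r)/(k_r+1)$. Expanding the product and using $\tau\le1$ gives
\[
\tau(k_1+1)\ \ge\ 1+\frac1\tau\Big(\prod_{r=2}^t(1+x_r)-1\Big)=1+\frac{k_1-k}{\tau(k+1)}.
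\]
Thus $\tau^2\ge\tau/(k_1+1)+\eta^2$. For $t=2$ this is an equality, and so $\tau\le1/(k_1+1)+\eta\le2\eta$. \qed
\end{proof}

Finally, let $\alpha_{t,k}$ denote the unique positive root of $k\alpha^t+\alpha=1$.

\section{Quantitative Study for Multi-Stage Approval-Based Rules}
\label{sec:results}

We first prove the guarantees that survive several stages. We then construct elections that show how far these guarantees can be improved.

\subsection{Preserving Representation in Multi-Stages}

A shortlist with one spare place does no harm. For PAV with $m=k+2$, this is the positive result of Aziz~\cite{aziznote}.

\begin{proposition}[\textbf{One spare place preserves Justified Representation}]
\label{prop:plusone}
If a Thiele method $R$ satisfies Justified Representation, then so does $(R,R)$ on the schedule $(k+1,k)$.
\end{proposition}
\begin{proof}
Let $S_1=S\cup\{e\}$, and let $S$ exclude a group $V^*$ with common candidate $c$. Adding $c$ to $S$ raises the score by at least $p_1|V^*|$. Since $S_1$ is optimal, adding $e$ raises it at least as much. On the other hand, $e$ has the least removal cost in $S_1$, and these $k+1$ costs sum to at most $p_1n$ by Lemma~\ref{lem:weights}. Hence $|V^*|\le n/(k+1)$. \qed
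\end{proof}

\begin{theorem}[\textbf{Multi-stage PAV represents large groups}]
\label{thm:upper}
For every schedule, $\theta(\PAV^t,\vec k)\le\tau(\vec k)\le(k+1)^{-1/t}$. If $k+1\ge2^{t-1}$, then also $\theta(\PAV^t,\vec k)\le\alpha_{t,k}$.
\end{theorem}

\noindent
Informally, a fraction $\alpha$ of the voters loses its common candidate only when its members approve about an $\alpha$ share of the shortlist. Each later stage can multiply this share by about $\alpha$, and exclusion requires the share to fall to about $1/k$. The proof uses geometric means, since different members may lose their representatives in different stages.

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix a trajectory $(S_0,\dots,S_t)$ and an excluded group $V^*$ of size $\alpha n$ with common candidate $c$. Put $w_r(v)=u_v(S_r)+1$.

Let $e\in S_{r-1}\setminus S_r$. Since $S_r$ is optimal, $e$ has the least removal cost in $S_r\cup\{e\}$. These costs sum to at most $n$, so
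\begin{equation}
\label{eq:swap}
\sum_{v:\,e\in A_v}\frac1{w_r(v)}\le\frac n{k_r+1}.
\end{equation}
Let $s$ be the stage that removes $c$, and let $\E$ denote the average over $V^*$. Apply~\eqref{eq:swap} to $c$, and for each $r>s$ sum it over $e\in S_{r-1}\setminus S_r$. This gives
\begin{equation}
\label{eq:means}
\E\frac1{w_s}\le\frac1{\alpha(k_s+1)},\qquad
\E\frac{w_{r-1}}{w_r}\le1+\frac{k_{r-1}-k_r}{\alpha(k_r+1)}\le\frac{k_{r-1}+1}{\alpha(k_r+1)}.
\end{equation}
For each $v\in V^*$, the quantities $1/w_s,\ w_s/w_{s+1},\dots,w_{t-1}/w_t$ have product $1/w_t=1$. Their geometric means over $V^*$ therefore have product $1$, and the inequality of arithmetic and geometric means yields
\begin{equation}
\label{eq:product}
1\le\E\frac1{w_s}\cdot\prod_{r=s+1}^t\E\frac{w_{r-1}}{w_r}.
\end{equation}
It follows that
\[
\alpha(k_s+1)\le\prod_{r=s+1}^t\left(1+\frac{k_{r-1}-k_r}{\alpha(k_r+1)}\right).
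\]
The factor with index $r$ is at least $(k_{r-1}+1)/(k_r+1)$ for every $r\ge2$. So the same inequality holds with $s$ replaced by $1$, which means $\alpha\le\tau$.

For the second claim, we sharpen the estimate for the last stage. Let $e\in S_{t-1}\setminus S_t$. In $S_t\cup\{e\}$, the removal costs of the $k$ members of $S_t$ sum to at most $(1-\alpha)n$, because $V^*$ approves none of them. Each voter of $V^*$ who approves $e$ adds $1$ to the removal cost of $e$. Hence at most $(1-\alpha)n/k$ voters of $V^*$ approve $e$.

If $s=t$, taking $e=c$ gives $k\alpha+\alpha\le1$, so $\alpha\le\alpha_{t,k}$. If $s<t$, summing over $e$ gives $\E[w_{t-1}/w_t]\le1+(k_{t-1}-k)(1-\alpha)/(\alpha k)$. Use this for the last factor of~\eqref{eq:product}, and use~\eqref{eq:means} for the others. We obtain
\[
\alpha^t\le\alpha^{t-s+1}\le
\frac{(k+1)\frac{\alpha}{k+1}+(k_{t-1}-k)\frac{1-\alpha}k}{k_{t-1}+1}
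\le\max\left\{\frac\alpha{k+1},\frac{1-\alpha}k\right\}.
\]
If $\alpha^t\le(1-\alpha)/k$, then $\alpha\le\alpha_{t,k}$. Otherwise $\alpha^{t-1}\le1/(k+1)\le2^{-(t-1)}$. Then $\alpha\le1/2$ and $k\alpha^t+\alpha<2\alpha\le1$, with the same conclusion. \qed
\end{proof}

\subsection{Violating Representation in Multi-Stages}

We begin with a small example, which shows that Proposition~\ref{prop:plusone} does not extend to two spare places.

\begin{theorem}[\textbf{Two spare places violate Justified Representation}]
\label{thm:small}
Let $R_1,\dots,R_t$ be Thiele methods that satisfy Justified Representation. On every schedule with $k\ge6$ and $k_1\ge k+2$, the rule $(R_1,\dots,R_t)$ violates Justified Representation.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:weights}, we may scale the weights of every stage so that $p_1=1$ and $p_j\le1/j$. Put $g=k_1-k$, $u=\lfloor g/2\rfloor$ and $b=(1-u/g)/(u+1)$. The candidates are $c$, a set $L$ of size $g$, and a set $S$ of size $k$. There are three groups of voters.
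\begin{itemize}
\item Group 1 has mass $1$ and approves $c$ and a uniformly random $u$-subset of $L$.
\item Group 2 has, for each $e\in L$, mass $b$ with ballot $\{e\}$.
\item Group 3 has, for each $f\in S$, mass $b+u/g$ with ballot $\{f\}$.
\end{itemize}
The first stage removes one candidate. Removing $c$ costs $p_{u+1}$, and any other removal costs at least $b+(u/g)p_{u+1}\ge p_{u+1}$. So $S\cup L$ wins this stage. In a later stage, replacing a member of $L$ by a missing member of $S$ gains $b+u/g$ and loses at most as much. Thus each stage has a winning set that contains $S$, and $S$ is a final winner.

The committee $S$ excludes Group 1. The total mass is
\[
\frac{g+1}{u+1}+k-k\,\frac{u(g-u)}{g(u+1)}.
\]
This is at most $k$ when $k\ge g(g+1)/(u(g-u))$. For both parities of $g$, the last quantity equals $4+2/u\le6$. \qed
\end{proof}

For the schedule $(8,6)$, this election needs only $24$ voters: two each with ballots $\{c,e_1\}$ and $\{c,e_2\}$, one for each $\{e_i\}$, and three for each $\{f\}$ with $f\in S$. It uses ties, as Definition~\ref{def:threshold} permits. The next theorem gives a much larger violation for long shortlists, and for strictly welfarist rules the outcome is unique.

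\begin{theorem}[\textbf{One election defeats every multi-stage welfarist rule}]
\label{thm:universal}
Let $\vec k$ be any schedule and let $\Lambda=\min\{t,2\log_2(k+1)\}$. There is an election with $k_1+1$ candidates and a committee $C_0$ of size $k$ with the following properties.
\begin{enumerate}
\item $C_0$ excludes a group of at least $\tau(\vec k)\,n/(1100\Lambda)$ voters.
\item On $\vec k$, the committee $C_0$ wins under every $t$-stage welfarist rule. It is the only winner under every strictly welfarist one.
\end{enumerate}
\end{theorem}

\noindent
To treat all objectives together, we compare whole distributions of utilities.

\begin{definition}[\textbf{Dominance in distribution}]
Let $G_j(T)$ be the mass of voters with $u_v(T)\ge j$. A set $T'$ dominates $T$ if $G_j(T')\ge G_j(T)$ for all levels $j\ge1$, with strict inequality for some $j$.
\end{definition}

If $T'$ dominates $T$, the sorted utility vector of $T'$ is coordinatewise at least that of $T$ and differs from it. Every welfarist objective then weakly prefers $T'$, and every strictly increasing one strictly prefers it.

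Our election has nested sets $C_0\subset C_1\subset\cdots$ of candidates. The group to be excluded approves an increasing share of the outer layers, so it gains when an outer candidate replaces an inner one. For each $C_i$ we add a \emph{counterweight} group that loses more from such a replacement, at every level. Its ballots are symmetric within $C_i$, so it has no influence once the pool is contained in $C_i$. Two lemmas bound the gain and the loss at level $j$. Both bounds are proportional to $1/j$.

\begin{lemma}
\label{lem:gain}
Let $U$ be uniform on $a$ consecutive nonnegative integers, all smaller than an integer $M$. For all integers $y\ge0$ and $j\ge1$,
\[
\Pr[U<j\le U+y]\le\frac{My}{aj}.
\]
\end{lemma}
\begin{proof}
If $y\ge j$, the bound is at least $M/a\ge1$. Assume $y<j$. If $j\le M$, at most $y\le My/j$ values of $U$ qualify. If $j>M$, at most $\max\{0,M-j+y\}$ values qualify, and $My/j-(M-j+y)=(j-M)(j-y)/j\ge0$. \qed
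\end{proof}

\begin{lemma}
\label{lem:loss}
Let $1\le a\le K$ be integers. Order a set of $K$ candidates uniformly at random, and let $A$ consist of the first $J$ of them, where $J\in\{1,\dots,K\}$ is independent of the order and $\Pr[J\ge y]=\min\{1,a/y\}$ for $1\le y\le K$. For every fixed set $Q$ of $q\ge1$ of these candidates and every $a\le j\le K$,
\[
\Pr[|A|\ge j]-\Pr[|A\setminus Q|\ge j]\ge\frac{aq}{2Kj}.
\]
\end{lemma}
\begin{proof}
If $j>K-q$, the left side is $a/j$ and we are done. Otherwise let $N\ge j$ be the position of the $j$-th candidate outside $Q$. Since $|A\setminus Q|\ge j$ exactly when $J\ge N$, the left side equals
\[
\E\left[\frac aj-\frac aN\right]=\frac aj\,\E\frac{N-j}N.
\]
Condition on $N$. If $N=j$, the first candidate is not in $Q$. If $N>j$, the members of $Q$ occupy a uniformly random set of $N-j$ of the first $N-1$ positions. The first candidate is then in $Q$ with probability $(N-j)/(N-1)\le2(N-j)/N$. Averaging over $N$ gives $q/K\le2\,\E[(N-j)/N]$. \qed
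\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
Put $D=\lceil16/\tau\rceil$, so that $16\le D\le17/\tau$.

\paragraph{Step 1: grouping the stages.}
Choose sizes $k=K_0<K_1<\dots<K_h=k_1$ from the schedule as follows. Given $K_{i-1}<k_1$, let $K_i$ be the largest entry of $\vec k$ in the interval $(K_{i-1},(1+9/D)K_{i-1}]$. If there is none, let $K_i$ be the smallest entry above $K_{i-1}$. \emph{Block} $i$ consists of the stages that reduce the pool from size $K_i$ to size $K_{i-1}$. Put
\[
g_i=K_i-K_{i-1},\qquad \zeta_i=Dg_i/K_{i-1}.
\]
A block with more than one stage has $\zeta_i\le9$. Call block $i$ \emph{active} if $\zeta_i\ge4$. Of any two consecutive blocks, at least one is active. Indeed, our choice ensures $K_{i+1}/K_{i-1}>1+9/D\ge(1+4/D)^2$.

Let $d_i=\lfloor\zeta_i\rfloor$ for an active block and $d_i=1$ otherwise. Define $a_0=1$ and $a_i=d_ia_{i-1}$. We claim that
\begin{equation}
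\label{eq:reach}
a_h>K_h/(2D).
\end{equation}
Write the $r$-th factor of~\eqref{eq:tau} as $1+z_r$, and let $\Phi_i$ be the product of these factors over block $i$. The numbers $z_r$ in this block sum to at most $g_i/(\tau K_{i-1})\le\zeta_i/16$. If $\zeta_i\le9$, then $\Phi_i\le e^{9/16}<2$. If $\zeta_i>9$, the block has one stage and $\Phi_i\le1+\zeta_i/16\le d_i/2$. Hence $d_i\ge2\Phi_i$ for active blocks and $d_i\ge\Phi_i/2$ for the others. The inactive blocks outnumber the active ones by at most one. Therefore $a_h\ge\frac12\prod_i\Phi_i=\tau(k_1+1)/2$, which proves~\eqref{eq:reach}.

Let $s\ge0$ be the least index with $a_s>K_s/(2D)$. We next show that
\begin{equation}
\label{eq:blocks}
s+1\le\Lambda.
\end{equation}
Clearly $s+1\le h+1\le t$, and~\eqref{eq:blocks} holds if $s=0$. Let $s\ge1$. Passing from $i-1$ to $i$ multiplies the ratio $a_i/K_i$ by $d_i/(1+\zeta_i/D)$. For an inactive block this is at least $4/5$. For an active block it is at least $\frac45\zeta_i/(1+\zeta_i/16)\ge5/2$. So two consecutive blocks at least double the ratio. For $i=2\lfloor(s-1)/2\rfloor<s$ we get $2^{i/2}/k\le a_i/K_i\le1/32$. Thus $s+1\le i+3\le2\log_2k$.

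\paragraph{Step 2: the election.}
Take nested sets $C_0\subset\dots\subset C_s$ with $|C_i|=K_i$, and put $L_i=C_i\setminus C_{i-1}$. Add a candidate $c$ and $k_1-K_s$ dummy candidates whom nobody approves. The voters are as follows.
\begin{itemize}
\item Group $V^*$ has mass $1$. Each member approves $c$. Independently for each active $i\le s$, she draws $X_i$ uniformly from $\{a_i,\dots,2a_i-1\}$ and approves a uniformly random $X_i$-subset of $L_i$.
\item For $i=0,\dots,s$, Group $B_i$ has mass $64D$. Its ballots are drawn as in Lemma~\ref{lem:loss} from the set $C_i$, with $a=a_i$.
\end{itemize}
These ballots exist. For active $i\le s$, the minimality of $s$ gives $2a_i\le2\zeta_ia_{i-1}\le g_i$. It follows also that $a_i\le K_i$ for all $i\le s$.

The committee $C_0$ excludes $V^*$. By~\eqref{eq:blocks}, the total mass is $1+64D(s+1)\le1100\Lambda/\tau$. This proves the first property.

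Let $U_i$ be the utility of a random member of $V^*$ for $C_i$. We use the following fact.
\begin{quote}
$(*)$ Under a suitable conditioning on her draws within $C_i$, the variable $U_i$ is uniform on $a_i$ consecutive integers, each at least $a_i-1$ and smaller than $3a_i$.
\end{quote}
If no block up to $i$ is active, then $U_i=0$ and $a_i=1$, so $(*)$ holds. Otherwise let $l\le i$ be the largest active index, so that $a_l=a_i$, and condition on the $X_{l'}$ with $l'<l$. Then $U_i$ is $X_l$ plus a nonnegative constant. Since active blocks have $d_{l'}\ge4$, we have $U_i<2a_i(1+\frac14+\frac1{16}+\cdots)<3a_i$.

\paragraph{Step 3: the stages with target size at least $K_s$.}
Suppose that the pool contains $C_s$. Let $T$ be a subset of the pool, of the target size, that does not contain $C_s$. We show that another such subset of the pool, possibly containing $C_s$, dominates $T$.

If $T$ contains a dummy, replace it by a missing member of $C_s$. Nobody loses and some voters of $B_s$ gain. If $T$ contains no dummy, then $T=(C_s\setminus\{e\})\cup\{c\}$ for some $e\in C_s$, and we replace $T$ by $C_s$. No counterweight voter loses. A voter of $V^*$ loses at most one unit of utility. By $(*)$ and Lemma~\ref{lem:gain}, the contribution of $V^*$ to $G_j$ falls by at most $3/j$, and it can fall only for $a_s\le j\le K_s$. At these levels, Lemma~\ref{lem:loss} shows that the contribution of $B_s$ rises by at least $32Da_s/(K_sj)>16/j$. Hence $C_s$ dominates $T$.

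\paragraph{Step 4: the stages of a block $i\le s$.}
Write $K=K_{i-1}$ and $a=a_{i-1}$. Suppose that the pool contains $C_{i-1}$ and is contained in $C_i$. Let $T$ be a subset of the pool, of the target size, for which $Q=C_{i-1}\setminus T$ has size $q\ge1$. Since $|T|\ge K$, we can choose $Q'\subseteq T\cap L_i$ of size $q$. We show that
\[
T'=(T\setminus Q')\cup Q
\]
dominates $T$. Note that $T'\supseteq C_{i-1}$.

For $l\ge i$, Group $B_l$ has the same distribution of utilities for $T$ and $T'$, since these are equally large subsets of $C_l$. For $l<i$, every voter of $B_l$ has all her approved candidates in $T'$, so she does not lose. Moreover, by Lemma~\ref{lem:loss}, the contribution of $B_{i-1}$ to $G_j$ rises by at least
\begin{equation}
\label{eq:counter}
32\,\frac{Daq}{Kj}\qquad\text{for }a\le j\le K.
\end{equation}

It remains to bound the loss of $V^*$. If block $i$ is inactive, $V^*$ approves nobody in $Q'$ and does not lose. Suppose that it is active. For a random $v\in V^*$, put $Y=|A_v\cap Q'|$. Then $u_v(T)\le u_v(T')+Y$, and
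\[
\E Y=\frac{q\,\E X_i}{g_i}\le\frac32\cdot\frac{qa_i}{g_i}\le\frac32\cdot\frac{Daq}K.
\]
We also have
\begin{equation}
\label{eq:range}
a-1\le u_v(T')<21a\qquad\text{and}\qquad u_v(T)\le K.
\end{equation}
The lower bound follows from $(*)$. If the block has one stage, then $T'=C_{i-1}$ and $|T|=K$, which gives both upper bounds. Otherwise $d_i\le9$, and both utilities are at most $U_{i-1}+X_i<3a+18a$. This is smaller than $K$ because $a\le K/(2D)\le K/32$.

By~\eqref{eq:range}, the contribution of $V^*$ to $G_j$ can fall only for $a\le j\le K$. Condition on $A_v\cap L_i$, and condition as in $(*)$ for $C_{i-1}$. By independence, $u_v(T')$ is then uniform on $a$ consecutive integers, while $Y$ is fixed. Apply Lemma~\ref{lem:gain} with $M=21a$ and average over the conditioning. The fall at level $j$ is at most
\[
\Pr[u_v(T')<j\le u_v(T')+Y]\le\frac{21\,\E Y}j\le31.5\,\frac{Daq}{Kj}.
\]
This is strictly less than~\eqref{eq:counter}, so $T'$ dominates $T$.

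\paragraph{Step 5: the trajectory.}
Dominance is a strict partial order. By Step~3 and induction, each stage with target size at least $K_s$ has an optimal set that contains $C_s$. The last of these stages then selects $C_s$ itself. By Step~4, block $i$ can reduce $C_i$ to $C_{i-1}$, for $i=s,\dots,1$. Hence $C_0$ wins. For a strictly welfarist rule, no dominated set is optimal. Every trajectory then passes through $C_s,\dots,C_0$. \qed
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:universal} with Lemma~\ref{lem:tau} gives the optimal order of the threshold.

\begin{corollary}
\label{cor:order}
Let $\theta^*(\vec k)$ be the infimum of $\theta(\mathcal R,\vec k)$ over all $t$-stage welfarist rules.
\begin{enumerate}
\item If $k_{r-1}\ge2k_r$ for all $r\ge2$, then $\frac1{3300\,t}(k+1)^{-1/t}\le\theta^*(\vec k)\le(k+1)^{-1/t}$.
\item If $t=2$, then $\theta^*(\vec k)=\Theta\big(\sqrt{(k_1-k)/(k_1k)}\big)$.
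\item If $k_1\ge2k$, then $\theta^*(\vec k)=\Omega\big(1/(\sqrt k\,\log(k+1))\big)$ for any number of stages.
\end{enumerate}
The implied constants are absolute, and $\PAV^t$ attains the upper bounds.
\end{corollary}

Theorem~\ref{thm:universal} spends a separate counterweight group on each block. When the methods are concave and the shortlists may be very long, one group can serve in all stages. This gives the exact constant.

\begin{theorem}[\textbf{The exact threshold of multi-stage PAV}]
\label{thm:exact}
Let $t,k\ge1$, and let $\mathcal R=(R_1,\dots,R_t)$ be a fixed sequence of concave Thiele methods that satisfy Justified Representation. Then
\[
\sup_{\vec k}\theta(\mathcal R,\vec k)\ge\alpha_{t,k},
\]
where $\vec k$ ranges over the $t$-stage schedules that end in $k$. If $k+1\ge2^{t-1}$, equality holds for $\mathcal R=\PAV^t$.
\end{theorem}

\noindent
In particular, two-stage PAV has worst-case threshold $2/(1+\sqrt{4k+1})$ for every $k$.

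\begin{proof}[of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:upper}, it suffices to prove the lower bound. Fix a rational $\alpha\in(0,\alpha_{t,k})$. Choose a rational $\gamma\in(\alpha,1)$ with $k\alpha\gamma^{t-1}<1-\alpha$. Since $\alpha(1/\gamma-1)<1-\alpha$, there is $\varepsilon\in(0,(1-\alpha)/2]$ with
\begin{equation}
\label{eq:slack}
\max\big\{(1+\varepsilon)\alpha(1/\gamma-1),\ k\alpha\gamma^{t-1}\big\}<(1-\varepsilon)(1-\alpha).
\end{equation}

\paragraph{The election.}
The candidates form disjoint layers $L_0=\{c\},L_1,\dots,L_t$, with $|L_r|=N_r$. There are two groups of voters.
\begin{itemize}
\item Group 1 has mass $\alpha$ and approves a uniformly random $X_r$-subset of each $L_r$.
\item Group 2 has mass $1-\alpha$ and approves a uniformly random $J_r$-subset of each $L_r$.
\end{itemize}
We set $(N_0,X_0,J_0)=(1,1,0)$ and $(N_t,X_t,J_t)=(k,0,1)$. Put $x_r=X_r/N_r$ and $y_r=J_r/N_r$. The intended shortlists are $S_r=L_r\cup\dots\cup L_t$, and $k_r=|S_r|$. For $S_r$, the two groups have utilities $U_r=\sum_{i\ge r}X_i$ and $W_r=\sum_{i\ge r}J_i$.

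We choose the remaining integers for $r=t-1,\dots,1$ in turn. With $p$ denoting the weights of $R_r$, we require
\begin{equation}
\label{eq:choice}
x_r=\gamma^r,\qquad y_r\le\varepsilon y_{r+1},\qquad X_r\,p_{U_r}\le(1+\varepsilon)J_r\,p_{W_r}.
\end{equation}
To see that this is possible, let $\mu=\liminf_j jp_j$, which is finite by Lemma~\ref{lem:weights}. If $\mu>0$, every large $J_r$ satisfies $(1+\varepsilon)J_rp_{W_r}>\mu$, and we fix one. If $\mu=0$, take $J_r=1$. Then either the same strict inequality holds, or $p_{W_r}=0$ and all later weights vanish.

Now take $j\to\infty$ along a sequence with $jp_j\to\mu$. Let $X_r$ be the least multiple of the numerator of $\gamma^r$ that is at least $j$, and let $N_r=X_r/\gamma^r$. By concavity, $X_rp_{U_r}\le(j+O(1))p_j$, and the right side tends to $\mu$. So~\eqref{eq:choice} holds for all sufficiently large $j$ in the sequence. If $p_{W_r}=0$, its last condition reads $0\le0$.

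\paragraph{A test for optimality.}
Consider stage $r$, with pool $S_{r-1}$. Concavity gives $\omega(u')-\omega(u)\le p_{\max\{1,u\}}(u'-u)$ for all $u,u'\ge0$. Give voter $v$ the weight $p_{\max\{1,u_v(S_r)\}}$ per unit of mass, and let $\varphi(e)$ be the total weight of the voters who approve $e$. The score of a set $T$ then exceeds that of $S_r$ by at most
\[
\sum_{e\in T\setminus S_r}\varphi(e)-\sum_{e\in S_r\setminus T}\varphi(e).
\]
The function $\varphi$ takes a constant value $\varphi_i$ on each layer $L_i$. Hence $S_r$ is optimal if $\varphi_{r-1}\le\varphi_i$ for all $i\ge r$. We check two cases.
\begin{itemize}
\item $r<t$. Here $\varphi_i=\alpha x_ip_{U_r}+(1-\alpha)y_ip_{W_r}$. Put $\psi=y_rp_{W_r}$. By~\eqref{eq:choice}, $x_rp_{U_r}\le(1+\varepsilon)\psi$. Using $x_{r-1}=x_r/\gamma$, $y_{r-1}\le\varepsilon y_r$ and~\eqref{eq:slack}, we get
\[
\varphi_r-\varphi_{r-1}\ge\big[(1-\varepsilon)(1-\alpha)-(1+\varepsilon)\alpha(1/\gamma-1)\big]\psi\ge0.
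\]
For $i>r$ we have $y_i\ge y_r/\varepsilon$, so $\varphi_i\ge(1-\alpha)\psi/\varepsilon\ge2\psi\ge\varphi_r$.

\item $r=t$. All voters have weight $p_1>0$. Since $y_{t-1}\le\varepsilon/k$, inequality~\eqref{eq:slack} gives
\[
\varphi_{t-1}\le p_1\big(\alpha\gamma^{t-1}+(1-\alpha)\varepsilon/k\big)<p_1(1-\alpha)/k=\varphi_t.
\]
\end{itemize}
Thus $S_t=L_t$ wins, and it excludes Group 1. If all weights are positive, as for PAV, the comparisons with $\varphi_{r-1}$ are strict and $L_t$ is the only winner. Letting $\alpha$ tend to $\alpha_{t,k}$ completes the proof. \qed
\end{proof}

\section{Discussion on Voting Rules Selection}
\label{sec:discussion}

Among welfarist rules, the worst-case guarantee is governed mainly by the schedule. For a fixed number of stages, no choice of objectives improves on PAV in every stage by more than a constant factor. By contrast, one more stage that halves the shortlist changes the exponent from $1/t$ to $1/(t+1)$. A designer who wants to use these rules should therefore use few stages, or keep the shortlists close to the final size. Equation~\eqref{eq:tau} measures the effect of both choices.

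If long shortlists and Justified Representation are both required for large committees, some stage must be non-welfarist. Suitable rules exist. Sequential Phragm\'en, with a fixed tie-breaking order, selects candidates one at a time and satisfies Justified Representation~\cite{phragmen}. Rerunning it on its own first $k_r$ choices reproduces their order, so its multi-stage version has the same outcome as a single run. The restriction to welfarist rules in Theorem~\ref{thm:universal} therefore cannot simply be dropped.

Our bounds have several limitations. They are worst-case statements, and the election in Theorem~\ref{thm:universal} may have very many voters, since it realizes its ballot distributions exactly. Its constant is not optimized, so it improves on the trivial bound $1/(k+1)$ only for large $k$. Theorem~\ref{thm:exact} is sharp for small $k$ as well, but it uses very long shortlists.

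Two gaps remain when the number of stages grows. The bounds of Theorems~\ref{thm:upper} and~\ref{thm:universal} differ by a factor $O(\min\{t,\log(k+1)\})$, and we have not determined whether objectives tuned to the schedule can gain this factor over PAV. Also, for $k+1<2^{t-1}$, our results only place the worst-case threshold of $\PAV^t$ between $\alpha_{t,k}$ and $(k+1)^{-1/t}$.

\begin{thebibliography}{10}

\bibitem{aziznote}
Aziz, H.: A note on justified representation under the reverse sequential PAV rule. Technical report (2017)

\bibitem{jr}
Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., Walsh, T.: Justified representation in approval-based committee voting. Social Choice and Welfare \textbf{48}(2), 461--485 (2017)

\bibitem{phragmen}
Brill, M., Freeman, R., Janson, S., Lackner, M.: Phragm\'en's voting methods and justified representation. Mathematical Programming \textbf{203}, 47--76 (2024)

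\bibitem{principled}
Elkind, E., Han, Q., Xia, L.: Shortlisting: a principled approach. arXiv:2601.21277 (2026)

\bibitem{gong}
Gong, S., Huang, L., Huang, S., Wang, Y., Wang, Z., Xiao, T., Yan, X., Yang, C.: A unified framework of multi-stage multi-winner voting: an axiomatic exploration. arXiv:2402.02673 (2024)

\bibitem{janson}
Janson, S.: Thresholds quantifying proportionality criteria for election methods. arXiv:1810.06377 (2018)

\bibitem{shortlisting}
Lackner, M., Maly, J.: Approval-based shortlisting. arXiv:2005.07094 (2020)

\bibitem{papa}
Papasotiropoulos, G.: Reverse sequential proportional approval voting rule: proportionality and approximation guarantees. arXiv:2609.35331 (2026)

\bibitem{welfarism}
Peters, D., Skowron, P.: Proportionality and the limits of welfarism. In: Proceedings of the 21st ACM Conference on Economics and Computation (2020). arXiv:1911.11747

\bibitem{suppes}
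Suppes, P.: Some formal models of grading principles. Synthese \textbf{16}, 284--306 (1966)

\end{thebibliography}
\end{document}
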